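# The resolution limit of $\ell^p$ space-time priors on curved edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how finely $\ell^p$ regularization with a space-time frame, $1<p<2$, resolves a moving edge in sparse-angle tomography. The target is a smooth cartoon-like video with finite penalty, whose edge is convex and positively curved. An ideal detector observes it from $N$ random angles, which are redrawn $\kappa\simeq N^\tau$ times, with $0\le\tau<2/p$. For small noise and a polynomially small regularization parameter, we prove matching upper and lower bounds on the expected symmetric Bregman distance, averaged over the position of the target. No source condition is assumed and no non-negativity constraint is imposed. With cylindrical shearlets, recovery succeeds up to frequencies of order $N^{2/p}$ and fails there. This exceeds the classical limit $N$, but it is also the limit for band-limited wavelets, and it does not improve with $\kappa$. If $\tau(3p-4)<1$, the limit for classical 3D shearlets is $\max\{N^{2/p},N\kappa^{2-p}\}$. This is strictly higher once $\tau>1/p$, even when the edge does not move.

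## 1 Introduction

According to classical sampling theory, $N$ X-ray projections determine an object up to spatial frequencies of order $N$ [11, 12]. Sparsity-promoting regularization is used in the hope of doing better. Dynamic tomography offers a second possible gain: if the angles change over time, a prior that couples the time steps may pool their projections.

Bubba, Heikkilä, Labate and Ratti [1] proposed such a prior. Their reconstruction is

$$f^\delta_{\alpha,N}=\operatorname*{argmin}_{f\in X}\Big\{\tfrac12\|\mathscr A_{\mathbf u}f-g_N^\delta\|^2+\alpha R(f)\Big\},\qquad R(f)=\frac1p\sum_{j}\sum_{\lambda\in\Lambda_j}4^{j\sigma}|\langle f,\psi_\lambda\rangle|^p. \tag{1.1}$$

Here $\mathscr A_{\mathbf u}$ takes $N$ random projections at each time, and the $\psi_\lambda$, $\lambda\in\Lambda_j$, are the cylindrical shearlets [5] of scale $j$. Extending [2, 3], they prove Bregman rates up to $N^{-1}$ under a source condition. That condition is not verified for the cartoon-like videos that motivate the prior, and the rates depend neither on $p$ nor on how often the angles change. Classical 3D shearlets [6], used for dynamic tomography in [4], are set aside in [1], partly because they are expected to approximate such targets less well.

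The closest results for targets with edges concern $p=1$. Alberti, Felisi, Santacesaria and Trapasso [7] obtain the $L^2$ error $N^{-1/4}$, up to logarithms, for static cartoons and wavelets. A statistical theory of $\ell^1$ regularization is developed in [9]. For Fourier data, curvature is exploited in [10], while [8] gives theoretical and numerical evidence that shearlets need about as many samples as wavelets. To our knowledge, matching bounds for (1.1) on a target with an edge were not known, even in the static case.

We prove such bounds for smooth, convex, positively curved edges in smooth translation. The angles are redrawn $\kappa\simeq N^\tau$ times, with $\tau<2/p$. In the low-noise regime of Theorem 3, the frequency at which recovery breaks down is

$$K_*=\begin{cases}N^{2/p}&\text{for wavelets and cylindrical shearlets,}\\ \max\{N^{2/p},\,N\kappa^{2-p}\}&\text{for classical shearlets, if }\tau(3p-4)<1.\end{cases} \tag{1.2}$$

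We measure recovery in a way that does not depend on the frame. The expected Bregman distance, averaged over the position of the target, has the order of the part of $R(f^\dagger)$ carried by frequencies above $K_*$.

The mechanism is as follows. At frequency $K$, an edge is a band of width $1/K$ and height one. Because it is curved, one of its projections is reproduced by straight streaks of the same width and of height $K^{-1/2}$. The streaks for $N$ angles cost $NK^{-p/2}$ times as much as the edge, so the prior prefers them when $K\gg N^{2/p}$. Classical shearlets also distinguish velocities. A streak lasting a time $1/\kappa<K^{-1/2}$ occupies $\kappa K^{-1/2}$ of them, which multiplies its cost by $(\kappa K^{-1/2})^{2-p}$.

Section 2 describes the frames and the edge, using the wave packet decomposition familiar from [13]. Section 3 contains the main theorem and its proof. The upper bound samples an approximate source element, as in [1, 2], but treats each scale separately and uses Rosenthal's inequality. The lower bound builds nearly invisible functions, in the tradition of [12], adapted to the $\ell^p$ penalty.

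## 2 Space-time frames and moving edges

We write $y=(x,t)\in\mathbb R^2\times\mathbb R$, $\xi=(\xi',\xi_3)$, $K_j=4^j$ and $q=p/(p-1)$. The constants $C$, and those implied by $\lesssim$ and $\simeq$, never depend on $N$, on the scales or on the position of the target. The exponent $M$ may be taken arbitrarily large. Functions indexed by a frequency $K$ are called *negligible* if each of their Schwartz seminorms is $O(K^{-M})$ for every $M$.

### 2.1 Construction

Let $W_0$ and $W$ be smooth, even, real functions supported in $[-\frac12,\frac12]^3$. We assume that $W=0$ near the origin and that $W_0(\xi)^2+\sum_{j\ge0}W(\xi/K_j)^2=1$. Let $v$ be smooth, real and supported in $[-1,1]$, with $\sum_kv(\cdot-k)^2=1$.

We consider wavelets (W), cylindrical shearlets (C) and classical shearlets (S). Each system has windows $\varphi_{j\nu}(\xi)=W(\xi/K)V_{j\nu}(\xi)$ and sampling matrices $L_{j\nu}$, where $K=K_j$:

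| | $V_{j\nu}(\xi)$ | $K L_{j\nu}^T\xi$ | sides of a cell | $d$ |
|---|---|---|---|---|
| (W) | $1$ | $\xi$ | $K^{-1},K^{-1},K^{-1}$ | $3$ |
| (C) | $v(2^j\xi_2/\xi_1-k)$ | $(\xi_1,\,2^j\xi_2-k\xi_1,\,\xi_3)$ | $K^{-1},K^{-1/2},K^{-1}$ | $5/2$ |
| (S) | $v(2^j\xi_2/\xi_1-k)\,v(2^j\xi_3/\xi_1-k')$ | $(\xi_1,\,2^j\xi_2-k\xi_1,\,2^j\xi_3-k'\xi_1)$ | $K^{-1},K^{-1/2},K^{-1/2}$ | $2$ |

Here $|k|,|k'|\le2^j$, and the other cones are obtained by permuting the coordinates that occur in $V_{j\nu}$. At the seams the windows are modified smoothly so that $\sum_\nu V_{j\nu}^2=1$. One may divide by $(\sum_\nu V_{j\nu}^2)^{1/2}$, or glue smoothly as in [1] and refine the affected lattices by a fixed factor.

We only use the following properties. Each $V_{j\nu}$ is even and homogeneous of degree zero, in $\xi'$ for (C) and in $\xi$ for (S). It is supported in a double cone of aperture $O(2^{-j})$, and its angular derivatives of order $n$ are $O(2^{jn})$. Any cone of this aperture meets $O(1)$ supports. The cell $L_{j\nu}[-1,1]^3$ is comparable to a box with the listed sides. The first side lies along the axis of the cone, and for (C) the third lies along time.

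For $\lambda=(j,\nu,m)\in\Lambda_j$, with $m\in\mathbb Z^3$, put

$$y_\lambda=L_{j\nu}m,\qquad \mu_\lambda=|\det L_{j\nu}|\simeq K_j^{-d},\qquad \psi_\lambda=\mu_\lambda^{1/2}\check\varphi_{j\nu}(\cdot-y_\lambda).$$

Together with the integer translates of $\check W_0$, counted as scale $j=-1$, these functions form a Parseval frame. We use the normalization

$$f_\lambda=(\varphi_{j\nu}(D)f)(y_\lambda),\qquad \|f\|_{j,r}^r=\sum_{\lambda\in\Lambda_j}\mu_\lambda|f_\lambda|^r,$$

with the usual change for $r=\infty$. Three standard facts are needed.

**(F1)** By the Plancherel–Pólya inequalities [16], $\|f\|_{j,r}^r\simeq\sum_\nu\|\varphi_{j\nu}(D)f\|_r^r$ for $1<r<\infty$. Equality holds for $r=2$, and $\lesssim$ holds for $r=1$.

**(F2)** Fix $Q\in C_c^\infty(\mathbb R^2\setminus\{0\})$. The kernel of $\varphi_{j\nu}(\xi)Q(\xi'/K')$ has $L^1$ norm $O(1)$, uniformly in $K'>0$. If $K'\simeq K_j$, it is bounded by $C K_j^{d}(1+|L_{j\nu}^{-1}y|)^{-M}$. For (W) and (S), this pointwise bound holds for $\check\varphi_{j\nu}$ itself.

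**(F3)** For $1<r\le\infty$, the quantity $K_j^M\|f\|_{j,r}$ is bounded by a Schwartz seminorm of $f$.

The cutoff in (F2) is needed because cylindrical windows are discontinuous on the axis $\xi'=0$. With it, the symbol is a product of bump functions adapted to boxes, which gives (F2). To obtain (F3) for (C), sum over dyadic $K'\lesssim K_j$ and use Bernstein's inequality for $K'\le1$.

### 2.2 Cartoon-like videos with curved edges

Let $S$ be a compact convex set whose boundary is smooth and has positive curvature. Let $h$ be smooth and not identically zero on $\partial S$. Let $0\ne z\in C_c^\infty(0,1)$ and $a\in C_c^\infty(\mathbb R;\mathbb R^2)$. Our targets are the real functions

$$f^b(x,t)=z(t)\,(h\chi_S)(x-a(t)-b),\qquad |b|\le2b_0. \tag{2.1}$$

Here $b_0>0$, and all the sets $S+a(t)+b$ lie in the open disc $\Omega=\{|x|<\bar s\}$. Up to normalization, these are smooth cartoon-like videos in the sense of [1]. For $a=0$ they are cylindrical cartoon-like functions. When $b$ is fixed, we absorb it into $a$.

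Let $x_\theta(t)$ be the point of the edge $\partial S+a(t)$ with outer unit normal $\theta$, and put $s_\theta(t)=\theta\cdot x_\theta(t)$. The distance from the line $x\cdot\theta=s$ to the nearest parallel tangent is

$$\operatorname{gap}_\theta(s,t)=\min\{|s-s_\theta(t)|,\ |s+s_{-\theta}(t)|\}.$$

Take a smooth radial function $Q_0(\xi')$, equal to one for $|\xi'|\le1$ and to zero for $|\xi'|\ge2$. For $i\ge1$ put $Q_i(\xi')=Q_0(\xi'/K_i)-Q_0(\xi'/K_{i-1})$. The same letters denote the corresponding spatial multipliers.

A *packet* of frequency $K=K_i$ is a triple $P=(\vartheta,t_0,l)$. Here $\vartheta$ belongs to a $2^{-i}$-net of the circle, $t_0\in2^{-i}\mathbb Z\cap[0,1]$, and $l$ is an integer with $|l|\le2^i$. With $x^*=x-x_\vartheta(t_0)-(t-t_0)a'(t_0)$, its envelope is

$$E_P(x,t)=\big(1+|l|+K|\vartheta\cdot x^*|+K^{1/2}|\vartheta^\perp\cdot x^*|+K^{1/2}|t-t_0|\big)^{-1}.$$

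We write $P\sim\theta$ if $\theta$ lies within $CK^{-1/2}$ of $\pm\vartheta$. Direct integration gives

$$\sum_P\int E_P^M\,dy\lesssim K^{-1},\qquad \sup_{\theta,t}\sum_{P\sim\theta}\int E_P^M(x,t)\,dx\lesssim K^{-3/2}. \tag{2.2}$$

The next lemma is proved in Appendix A.

**Lemma 1.** *Let $i\ge1$ and $K=K_i$. Up to a negligible function, $Q_if^b$ equals a sum $F_i=2\operatorname{Re}\sum_Pf_P$ with the following properties. The same is true of $K^{-1}\partial_{x_1}Q_if^b$.*

*(a) We have $|f_P|\lesssim E_P^M$. On the spectrum of $f_P$,*
$$|\xi'|\simeq K,\qquad|\xi'\cdot\vartheta^\perp|\lesssim K^{1/2},\qquad|\xi_3+a'(t_0)\cdot\xi'|\lesssim(1+|l|)K^{1/2}.$$

*(b) This spectrum meets $O(1+|l|)$ windows. Each of them satisfies $|j-i|\le C$, $\;|\varphi_{j\nu}(D)f_P|\lesssim E_P^M$, and*
$$E_P(y)\lesssim E_P(y')\big(1+|L_{j\nu}^{-1}(y-y')|\big). \tag{2.3}$$
*For (C) and (S), every spatial direction $\theta=\xi'/|\xi'|$ in the support of such a window satisfies $P\sim\theta$.*

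*(c) If $P\sim\theta$, then $K\operatorname{gap}_\theta(x\cdot\theta,t)\lesssim E_P(x,t)^{-2}$. Moreover,*
$$\sum_PE_P^M(x,t)\lesssim\big(1+K\operatorname{dist}(x,\partial S+a(t))\big)^{-3}.$$

**Lemma 2.** *We have $\|F_i\|_{j,r}\lesssim K_j^{-1/r}$ for $1\le r\le\infty$, and $\|f^b\|_{j,r}\lesssim K_j^{-1/r}$ for $1<r\le\infty$. For large $j$, with $\mathbf e=(1,0)$,*

$$\|f^b-f^{b+\mathbf e/K_j}\|_{j,2}^2\gtrsim K_j^{-1},\qquad \|f^b\|_{j,p}^p\simeq\|Q_jf^b\|_p^p\simeq K_j^{-1}. \tag{2.4}$$

*Proof.* Lemma 1, (2.2) and (F1) give the bound on $F_i$ for $r=1$ and $r=\infty$, and hence for all $r$. They also give $\|Q_jf^b\|_p^p\lesssim K_j^{-1}$. Since $f^b-\sum_iF_i$ is a Schwartz function, (F3) gives the bound on $f^b$.

Let $y_0$ be a point of the jump surface at which the jump is nonzero and the unit normal $\mathbf n$ has $\mathbf n_1\ne0$. Such points form a nonempty open subset of the surface. By dominated convergence, $(W(D/K_j)f^b)(y_0+y/K_j)$ tends to a nonzero multiple of $g(y\cdot\mathbf n)$, where $\hat g(\varrho)=W(\varrho\mathbf n)/\varrho$. As $g$ is a nonzero Schwartz function, so is $g-g(\cdot-\mathbf n_1)$.

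Fatou's lemma in tubular coordinates now proves the first bound in (2.4). The same argument gives the lower bound for $\|Q_jf^b\|_p$. The first bound also implies $\|f^b\|_{j,2}^2\gtrsim K_j^{-1}$, and together with $\|f^b\|_{j,\infty}\lesssim1$ this gives the remaining one. ∎

### 2.3 Smoothness spaces

Fix $\sigma\ge0$ and let $R$ be as in (1.1). For (C) it is the penalty of the space $S^\beta_{p,p}$ of [1], with $2\sigma=\beta-\frac54(2-p)$. In our normalization,

$$\|f\|_X^p:=pR(f)=\sum_\lambda\omega_\lambda\mu_\lambda|f_\lambda|^p,\qquad\omega_\lambda\simeq K_j^{1-\gamma},\qquad \gamma=1-\sigma-d\Big(1-\frac p2\Big). \tag{2.5}$$

Let $X$ consist of the $L^2$ functions of finite norm supported in $\overline\Omega\times[0,1]$. We have $\|f\|_2\lesssim\|f\|_X$ and $\gamma\le p-1$. By Lemma 2, $f^b\in X$ exactly when $\gamma>0$, which we assume from now on.

**Remark 2.1.** For unweighted cylindrical shearlets, $\gamma>0$ means $p>6/5$, also when $a=0$. Thus the coefficients of a motionless disc are not in $\ell^{6/5}$. In particular they do not have the decay $n^{-3/2}$, up to logarithms, associated with the approximation rate quoted from [5] in [1, Section 2.2]. We make no use of that rate.

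Let $\Phi(s)=|s|^{p-1}\operatorname{sgn}s$. The symmetric Bregman distance is

$$D_R(f,\tilde f)=\langle\nabla R(f)-\nabla R(\tilde f),f-\tilde f\rangle=\sum_\lambda\omega_\lambda\mu_\lambda\big(\Phi(f_\lambda)-\Phi(\tilde f_\lambda)\big)(f_\lambda-\tilde f_\lambda).$$

For real $s$ and $e$ we have $(\Phi(s+e)-\Phi(s))e\simeq(|s|+|e|)^{p-2}e^2$ and $|\Phi(s+e)-\Phi(s)|\lesssim|e|^{p-1}$.

Given $e\in X$, put $D=D_R(f^b+e,f^b)$ and $\varepsilon_j=K_j^{1/p}\|e\|_{j,p}$. Lemma 2 and Hölder's inequality, applied on each scale and then on all scales together, give

$$D\gtrsim\sum_jK_j^{-\gamma}\min\{\varepsilon_j^2,\varepsilon_j^p\},\qquad \|e\|_X\lesssim D^{1/2}+D^{1/p}. \tag{2.6}$$

## 3 Regularizing dynamic tomography with space-time frames

### 3.1 The dynamic inverse problem

Divide $(0,1)$ into $\kappa=\lceil N^\tau\rceil$ equal intervals $I_1,\dots,I_\kappa$. On $I_k$ we use the directions $u_n(t)=\theta_{kn}$, $1\le n\le N$, all independent and uniform on the circle. The forward operator is

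$$(\mathscr A_{\mathbf u}f)_n(s,t)=\mathcal R_{u_n(t)}f(s,t),\qquad\mathcal R_\theta f(s,t)=\int f(s\theta+s'\theta^\perp,t)\,ds'.$$

Data are normed by $\|g\|^2=\frac1N\sum_n\|g_n\|^2_{L^2((-\bar s,\bar s)\times(0,1))}$. This is the sampling model of [1, Section 3.4], for a detector with no averaging over cells or over time.

The target is $f^\dagger=f^b$, where $b$ is uniform on $\{|b|\le b_0\}$ and independent of the angles. The data are $g_N^\delta=\mathscr A_{\mathbf u}f^\dagger+\delta\epsilon$, where $\epsilon$ is any noise with $\mathbb E\|\epsilon\|^2\le1$. The minimizer in (1.1) exists and is unique, by coercivity and strict convexity.

To compare different priors we use

$$\operatorname{err}_i=K_i^{1/p}\,\|Q_i(f^\delta_{\alpha,N}-f^\dagger)\|_{L^p(\mathbb R^3)},\qquad i\ge1.$$

By (2.4), for large $i$ this is comparable to the relative error in the spatial frequency band $|\xi'|\simeq K_i$.

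**Theorem 3.** *Let $1<p<2$, $\sigma\ge0$, $\gamma>0$ and $0\le\tau<2/p$. For (S), assume also that $\tau(3p-4)<1$. Let the target be as in (2.1), define $K_*$ by (1.2), and fix $C_0>0$. For all large $N$ the following hold.*

*(i) If $0<\alpha\le K_*^{-2}$ and $\delta^2\le\alpha K_*^{-\gamma}$, then*
$$\mathbb E\,D_R(f^\delta_{\alpha,N},f^\dagger)\lesssim K_*^{-\gamma},\qquad\mathbb E\operatorname{err}_i\lesssim(K_i/K_*)^{\gamma/2}\quad\text{for }K_i\le K_*.$$

*(ii) If $\alpha\ge N^{-C_0}$ and $0\le\delta\le1$, then $D_R(f^\delta_{\alpha,N},f^\dagger)\gtrsim K_*^{-\gamma}$ with probability at least $1/3$.*

*(iii) Under the conditions of both (i) and (ii), $\mathbb E\,D_R(f^\delta_{\alpha,N},f^\dagger)\simeq K_*^{-\gamma}$. Moreover, with probability at least $1/3$, we have $\operatorname{err}_i\gtrsim1$ for some $K_i\simeq K_*$, and $\|f^\delta_{\alpha,N}-f^\dagger\|_2^2\gtrsim K_*^{-1}$.*

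The additional condition for (S) is automatic when $p\le8/5$.

**Example.** For $p=3/2$ and $\sigma=0$, the values used in the experiments of [1], we obtain:

| Prior | Angles | Resolution $K_*$ | Bregman rate |
|---|---|---|---|
| wavelets | $\kappa=1$ or $\kappa=N$ | $N^{4/3}$ | $N^{-1/3}$ |
| cylindrical shearlets | $\kappa=1$ or $\kappa=N$ | $N^{4/3}$ | $N^{-1/2}$ |
| classical shearlets | $\kappa=1$ | $N^{4/3}$ | $N^{-2/3}$ |
| classical shearlets | $\kappa=N$ | $N^{3/2}$ | $N^{-3/4}$ |

The Bregman distances belong to different functionals, so the priors should be compared through $K_*$.

In the proofs we write $\tilde f=f^\delta_{\alpha,N}$, $e=\tilde f-f^\dagger$ and $D=D_R(\tilde f,f^\dagger)$. We let $J$ be the least integer with $K_J\ge K_*$. The optimality condition is

$$\langle\mathscr A_{\mathbf u}\tilde f-g_N^\delta,\mathscr A_{\mathbf u}G\rangle+\alpha\langle\nabla R(\tilde f),G\rangle=0\qquad\text{for all }G\in X. \tag{3.1}$$

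### 3.2 Sampled measurements: upper bound

We condition on $b$. Put $\rho=0$, except for (S) with $\tau>1/p$. In that case put $\rho=(p\tau-1)/(2+2\tau(2-p))$, so that $\kappa\simeq K_*^{1/2+\rho}$.

The conditions on $\tau$ give $\rho<\frac12$ and $\rho<\frac{2-p}{2(p-1)}$. With $\eta=p/2-\rho(2-p)$, it follows that

$$N\simeq K_*^\eta,\qquad\gamma\le p-1<\eta,\qquad\max\Big\{\frac1q,\frac14\Big\}-\rho\Big(\frac1p-\frac12\Big)<\frac\eta2. \tag{3.2}$$

Write $\nabla R(f^\dagger)=\sum_j\Gamma_j$, where

$$\Gamma_j=\sum_{\lambda\in\Lambda_j}\omega_\lambda\mu_\lambda\Phi(f^\dagger_\lambda)\,\check\varphi_{j\nu}(\cdot-y_\lambda).$$

Fix $\chi\in C_c^\infty(\mathbb R^2)$ equal to one on $\Omega$. The following lemma takes the place of a source condition.

**Lemma 4.** *There are functions $w_i(\theta,s,t)$, $0\le i\le J+C$, such that*
$$\sum_{j\le J}\Gamma_j(x,t)=\sum_i\mathbb E_\theta\, w_i(\theta,x\cdot\theta,t)\quad\text{on }\Omega\times(0,1).$$
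*We have $|w_0|\lesssim1$. For $i\ge1$, the spectrum of $w_i$ in $s$ lies in $\{K_i/4\le|\varrho|\le2K_i\}$, and*
$$|w_i|\lesssim K_i^{3/2-\gamma}(1+K_i\operatorname{gap}_\theta)^{-\varsigma}, \tag{3.3}$$
*where $\varsigma=1/2$ for (W) and $\varsigma=2$ for (C) and (S).*

*Proof.* Write $f^\dagger=f'+f''$, with $f'=\sum_iF_i$ and $f''$ a Schwartz function. Define $\Gamma_j'$ as $\Gamma_j$, with $f'$ in place of $f^\dagger$.

Since $|\Phi(f^\dagger_\lambda)-\Phi(f'_\lambda)|\lesssim|f''_\lambda|^{p-1}$, fact (F3) shows that the coefficients of $\Gamma_j-\Gamma_j'$ have $\ell^q$ norm $O(K_j^{-M})$. Test against derivatives of a reproducing kernel for the band $|\xi|\lesssim K_j$, and use (F3) again. This shows that all derivatives of $\Gamma_j-\Gamma'_j$ are $O(K_j^{-M})$ on compact sets.

The filtered backprojection formula reads $F(x)=\pi\,\mathbb E_\theta(|D_s|\mathcal R_\theta F)(x\cdot\theta)$, where $|D_s|$ has symbol $|\varrho|$. Applied to $\chi\sum_{j\le J}(\Gamma_j-\Gamma_j')$, it yields a bounded function of $(\theta,s,t)$, which we include in $w_0$.

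The series for $\Gamma_j'$ converges absolutely. We define the projections of its terms by the Fourier slice formula, so that filtered backprojection holds by integration in polar coordinates. They satisfy

$$|\mathcal R_\theta(\mu_\lambda\check\varphi_{j\nu})|\lesssim\mathcal R_\theta\big[(1+|L_{j\nu}^{-1}\cdot|)^{-M}\big].$$

For (W) and (S) this follows from (F2). For (C), with $K=K_j$, the slice is the smooth function $V_{j\nu}(\theta)W((\varrho\theta,\xi_3)/K)$. Hence the left side is at most $C|V_{j\nu}(\theta)|K^{-1/2}(1+K|s|+K|t|)^{-M}$. The part $|s'|\le K^{-1/2}$ of the integral on the right already dominates this.

We now use the subadditivity of $s\mapsto s^{p-1}$ and Lemma 1(b), and sum over the lattice with (2.3). The result is

$$|\mathcal R_\theta\Gamma_j'|\lesssim K_j^{1-\gamma}\sum_P\mathcal R_\theta E_P^M\lesssim K_j^{1/2-\gamma}(1+K_j\operatorname{gap}_\theta)^{-\varsigma}. \tag{3.4}$$

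The sum runs over packets of frequency comparable to $K_j$, and for (C) and (S) only over $P\sim\theta$.

To check the second inequality for (C) and (S), fix $t$ and a dyadic $B\ge1$. The sets $\{E_P(\cdot,t)\ge1/B\}$ are nonempty for $O(B^2)$ packets $P\sim\theta$. They have diameter $O(BK_j^{-1/2})$, and by Lemma 1(c) they meet the line only if $K_j\operatorname{gap}_\theta\lesssim B^2$. Summing over $B$ gives the claim. For (W) it follows from Lemma 1(c) and Lemma 7(a).

Finally, put $w_i=\pi|D_s|Q_i(D_s)\mathcal R_\theta\sum_{j\le J}\Gamma_j'$. Only scales $j\ge i-C$ contribute. The kernel of $|D_s|Q_i(D_s)$ is $O(K_i^2(1+K_i|s|)^{-M})$ for $i\ge1$, and $O((1+|s|)^{-2})$ for $i=0$. Convolving with (3.4) bounds the contribution of scale $j$ by $CK_j^{-\gamma}K_i^{3/2}(1+K_i\operatorname{gap}_\theta)^{-\varsigma}$. Since $\gamma>0$, summation over $j$ gives (3.3). ∎

Replacing $\mathbb E_\theta$ by the average over the measured angles produces the errors

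$$\zeta_i=\sum_{k,n}(Y_{kn}-\mathbb EY_{kn}),\qquad Y_{kn}=\frac1N\mathbf 1_{I_k}(t)\,\chi(x)\,w_i(\theta_{kn},x\cdot\theta_{kn},t).$$

Let $\tilde Q_i$ have symbol $\tilde Q(\xi'/K_i)$, where $\tilde Q\in C_c^\infty(\mathbb R^2\setminus\{0\})$ is radial and equals one on $\frac18\le|\xi'|\le4$. The coefficients of $\tilde Q_i\zeta_i$ vanish at scales $j<i-C$.

**Lemma 5.** *For $1\le i\le J+C$ and $j\ge i-C$,*
$$\big(\mathbb E\|\tilde Q_i\zeta_i\|_{j,q}^q\big)^{1/q}\lesssim K_i^{1/p-\gamma}\,(K_j/K_i)^{1/p-1/2}\,(K_i/K_*)^{\eta/2}.$$

*Proof.* Write $K=K_i$ and divide $w_i$ by $K^{1-\gamma}$. For each $\theta$, split $\operatorname{supp}\chi\times(0,1)$ according to which of the two tangents is nearer. The two parts are alike, so we treat the one belonging to $x_\theta(t)$. Split it further into the sets where

$$\max\{|x\cdot\theta-s_\theta(t)|,1/K\}\simeq\Delta,\qquad\max\{|x-x_\theta(t)|,\sqrt\Delta\}\simeq\ell,$$

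with dyadic $1/K\le\Delta\lesssim1$ and $\sqrt\Delta\le\ell\lesssim1$.

Restrict each $Y_{kn}$ to the set with given $(\Delta,\ell)$. By (3.3), $|Y_{kn}|\lesssim A:=N^{-1}K^{1/2}(K\Delta)^{-\varsigma}$. Each time section of the set has area $O(\Delta\ell)$. By Lemma 7(b), a given point belongs to the set with probability $O(\Delta/\ell)$. Therefore

$$\sum_{k,n}\mathbb E\|Y_{kn}\|_2^2\lesssim NA^2\Delta\ell,\qquad\sum_{k,n}\mathbb E|Y_{kn}|\lesssim NA\Delta/\ell. \tag{3.5}$$

Let $Y_{kn}^\nu=\varphi_{j\nu}(D)\tilde Q_iY_{kn}$. We claim that $\|Y^\nu_{kn}\|_\infty\lesssim A\Theta$, where

$$\Theta=1\quad\text{if }\rho=0,\qquad\Theta=K\Delta\cdot K^{-\rho}(K_j/K)^{1/2}\quad\text{if }\rho>0.$$

The first case is (F2). In the second case the frame is (S), and $Y_{kn}$ is supported in a tube of radius $O(\Delta+1/\kappa)$. This tube lies in a slab of comparable width whose normal is orthogonal to the short side of the cell. By (F2), $|\check\varphi_{j\nu}|$ has mass $O((\Delta+1/\kappa)K_j^{1/2})$ in any such slab. The claim follows because $\rho<1/2$, $\kappa\gtrsim K^{1/2+\rho}$, and $\tilde Q_i$ is bounded on $L^\infty$.

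Rosenthal's inequality [14] states that independent variables $U_n$ satisfy

$$\mathbb E\Big|\sum_n(U_n-\mathbb EU_n)\Big|^q\lesssim\sum_n\mathbb E|U_n|^q+\Big(\sum_n\mathbb EU_n^2\Big)^{q/2}.$$

Apply it at each point to the $Y_{kn}^\nu$, and put $\Sigma_\nu=\sum_{k,n}\mathbb E|Y_{kn}^\nu|^2$. The right side is at most $C\Sigma_\nu\big[(A\Theta)^{q-2}+\Sigma_\nu^{q/2-1}\big]$.

By (F2) and (3.5), $\Sigma_\nu\lesssim A\Theta\cdot NA\Delta/\ell$. By Plancherel's theorem and (3.5), $\sum_\nu\int\Sigma_\nu\lesssim NA^2\Delta\ell$. Hence, by (F1), the $q$-th moment of the $\|\cdot\|_{j,q}$ norm of this piece is at most a constant times

$$NA^q\Delta\ell\,\Theta^{q-2}+(NA^2\Delta)^{q/2}\,\ell^{2-q/2}\,\Theta^{q/2-1}.$$

We sum the $q$-th roots over the $O(\log^2K)$ pieces. The first term contains a positive power of $\ell$ and a negative power of $K\Delta$, so its sum is geometric. The second contains a nonpositive power of $K\Delta$, and $K^{-1/2}\le\ell\lesssim1$. The total is at most a constant times

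$$K^{-1/q}\Big(\frac{K_j}K\Big)^{\frac1p-\frac12}\Big[\Big(\frac{K^\eta}N\Big)^{1/p}+N^{-1/2}K^{\max\{\frac1q,\frac14\}-\rho(\frac1p-\frac12)}\log^2K\Big].$$

By (3.2), the bracket is $O((K/K_*)^{\eta/2})$. Restoring the factor $K^{1-\gamma}$ completes the proof. ∎

*Proof of Theorem 3(i).* Put $\bar w_n(s,t)=\sum_iw_i(u_n(t),s,t)$. By (3.3), $\|\bar w\|^2\lesssim K_*^{2-2\gamma}\log K_*$. Taking $G=e$ in (3.1) and applying Young's inequality gives

$$D\le\frac{\delta^2\|\epsilon\|^2}{2\alpha}+\frac\alpha2\|\bar w\|^2+\Big|\sum_{j>J}\langle\Gamma_j,e\rangle\Big|+\Big|\sum_i\langle\zeta_i,e\rangle\Big|. \tag{3.6}$$

The first two terms have expectation $O(K_*^{-\gamma})$. By Lemma 2, the third is at most $C\sum_{j>J}K_j^{-\gamma}\varepsilon_j$.

For the last term, write $\sum_i\zeta_i=\zeta^\sharp+\zeta^\flat$ with $\zeta^\sharp=\sum_{i\ge1}\tilde Q_i\zeta_i$. Only frequencies of $\chi$ above $K_i/8$ contribute to $(1-\tilde Q_i)(\chi w_i)$, which is therefore $O(K_i^{-M}(1+|x|)^{-M})$. So $\zeta^\flat(x,t)$ is an average of $N$ independent centred variables of size $O((1+|x|)^{-M})$. It follows that $\mathbb E\|\zeta^\flat\|_2^q\lesssim N^{-q/2}$.

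With $Z_j=K_j^{\gamma-1/p}\|\zeta^\sharp\|_{j,q}$, the last term of (3.6) is at most $\sum_jK_j^{-\gamma}Z_j\varepsilon_j+C\|\zeta^\flat\|_2\|e\|_X$. By (2.6) and Young's inequality, the last two terms together are at most

$$\frac D2+C\Big(K_*^{-\gamma}+\|\zeta^\flat\|_2^2+\|\zeta^\flat\|_2^q+\sum_jK_j^{-\gamma}(Z_j^2+Z_j^q)\Big).$$

For $r=2$ and $r=q$, Lemma 5 and Minkowski's inequality give

$$\Big(\sum_jK_j^{-\gamma}\,\mathbb EZ_j^r\Big)^{1/r}\lesssim\sum_{i\le J+C}K_i^{-\gamma/r}\Big(\frac{K_i}{K_*}\Big)^{\eta/2}\sum_{j\ge i-C}\Big(\frac{K_j}{K_i}\Big)^{\gamma(1-1/r)-1/2}\lesssim K_*^{-\gamma/r}.$$

The inner sum converges because $\gamma<p/2$. The outer sum is dominated by its last term because $\eta>\gamma$. Since also $N^{-1}\lesssim K_*^{-\gamma}$, we obtain $\mathbb ED\lesssim K_*^{-\gamma}$.

It remains to bound $\operatorname{err}_i$. Interpolation between $r=2$ in (F1) and the $L^\infty$ bound from (F2) gives $\|Q_ig\|_{j,q}\lesssim\|g\|_q$. By duality,

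$$\operatorname{err}_i\lesssim\sum_{j\ge i-C}(K_i/K_j)^{1/p}\,\varepsilon_j.$$

By (2.6), $\mathbb E\varepsilon_j\lesssim(K_j/K_*)^{\gamma/2}+(K_j/K_*)^{\gamma/p}$. As $\gamma<1$, summation over $j$ gives the claim. ∎

### 3.3 Sampled measurements: lower bound

We first show that, above the frequency $K_*$, the edge has almost the same data as a function of smaller penalty.

**Lemma 6.** *There is an event of probability $1-o(1)$, depending only on the angles, on which the following holds for all $|b|\le2b_0$ and all $K=K_i\ge K_*$. Up to a negligible function, $Q_if^b=G+F$. Here $G\in X$ and $\|\mathscr A_{\mathbf u}G\|\lesssim K^{-M}$. The coefficients of $F$ vanish for $|j-i|>C$, and*
$$\|F\|_{j,p}\lesssim K^{-1/p}(K_*/K)^{1/2}.$$

*Proof.* **Step 1: clusters of angles.** Let $\phi_k(t)=\phi(\kappa t-k)$, $0\le k\le\kappa$, be a partition of unity on $[0,1]$, with $0\le\phi\in C_c^\infty(-1,1)$. Let $\mathcal U_k$ consist of the at most $2N$ directions used on the support of $\phi_k$, taken modulo sign.

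Put $c=1/p-1/2$. Join two directions in $\mathcal U_k$ if their distance is at most $N^{-1-c}$, and call the connected components *clusters*. The probability that some cluster has more than $n_0$ elements is $O(\kappa N^{1-cn_0})$. We fix $n_0$ so that this tends to zero, and work on the complementary event. Since $K\ge N^{1+2c}$, the quantity $KN^{-1-c}$ is at least a fixed positive power of $K$.

**Step 2: the nearly invisible part.** Let $\mathsf m$ be the Fourier transform of a smooth even probability density supported in a short interval. Put $\mathsf m_\theta(\xi')=\mathsf m(\xi'\cdot\theta^\perp)$ and

$$\mathsf m^{(k)}=\sum_{\mathcal C}\Big(1-\prod_{\theta\in\mathcal C}(1-\mathsf m_\theta)\Big),\qquad\mathcal S=\sum_k\phi_k(t)\,\mathsf m^{(k)}(D_x),$$

where $\mathcal C$ runs over the clusters of $\mathcal U_k$. By telescoping, $\mathsf m^{(k)}=\sum_{\theta\in\mathcal U_k}\mathsf m_\theta\hat\pi_\theta$, where each $\pi_\theta$ is a signed measure of mass at most $2^{n_0}$.

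At a point with $|\xi'|\simeq K$, all clusters but at most one contribute a total of $O(K^{-M})$. Hence $|\mathsf m^{(k)}|\lesssim1$ there. If the point lies on a line $\mathbb R\theta$ with $\theta\in\mathcal U_k$, then $\mathsf m^{(k)}=1+O(K^{-M})$. By the Fourier slice theorem, all measured projections of $(1-\mathcal S)Q_if^b$ are $O(K^{-M})$.

The function $Q_if^b$ is negligible outside any fixed neighbourhood of the support of $f^b$. The operator $\mathcal S$ enlarges spatial supports by at most $n_0$ times the length of the chosen interval. If the interval is short enough, there is therefore a cutoff $\chi_0\in C_c^\infty(\Omega)$ that changes $(1-\mathcal S)Q_if^b$ only negligibly. We take $G=\chi_0(1-\mathcal S)Q_if^b$, which belongs to $X$ by (F3).

**Step 3: the cost of the streaks.** Write $\phi=\sum_{l'\in\mathbb Z}\phi^{l'}$, where $\phi^{l'}$ has spectrum in $[l'-1,l'+1]$ and $|\phi^{l'}(t)|\lesssim(1+|l'|+|t|)^{-M}$. Up to a negligible function, $\mathcal SQ_if^b$ is twice the real part of the sum of the terms

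$$\phi^{l'}(\kappa t-k)\;\pi_\theta*\mathsf m_\theta(D_x)f_P,\qquad\theta\in\mathcal U_k.$$

The terms with $P\not\sim\theta$ are negligible, because $|\xi'\cdot\theta^\perp|\gtrsim K^{1/2}$ on their spectrum. So are those with $|l'|>K/\kappa$, because $\kappa\lesssim K^{p\tau/2}$ and $p\tau<2$. Let $F$ be what remains.

Each remaining term has spectrum in $|\xi|\simeq|\xi'|\simeq K$. For (W) and (C) it meets $O(1)$ windows, and we put $\Upsilon=1$. For (S), its directions lie within $O(K^{-1/2})$ of an arc of length $O((1+|l|)K^{-1/2}+(1+|l'|)\kappa/K)$. It therefore meets $O((1+|l|+|l'|)\Upsilon)$ windows, where now $\Upsilon=\max\{1,\kappa K^{-1/2}\}$.

By (F1), (F2) and (2.2),

$$\|F\|_{j,1}\lesssim\Upsilon\sum_k\sum_{\theta\in\mathcal U_k}\sum_{P\sim\theta}\int(1+|\kappa t-k|)^{-2}E_P^M\,dy\lesssim\Upsilon NK^{-3/2}.$$

By (A.1), the spatial Fourier transform of $Q_if^b$ is $O(K^{-3/2})$. On the annulus $|\xi'|\simeq K$ we have $\int|\mathsf m^{(k)}|^2\lesssim\int|\mathsf m^{(k)}|\lesssim NK$. Thus $\|F\|_2^2\lesssim NK^{-2}$. Hölder's inequality now gives

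$$\|F\|_{j,p}^p\le\|F\|_{j,1}^{2-p}\,\|F\|_{j,2}^{2p-2}\lesssim K^{-1}\cdot N\Upsilon^{2-p}K^{-p/2}.$$

The last factor equals $NK^{-p/2}$ for (W) and (C), and $\max\{NK^{-p/2},N\kappa^{2-p}/K\}$ for (S). In each case it is at most $(K_*/K)^{p/2}$. ∎

*Proof of Theorem 3(ii) and (iii).* Fix $C_1\ge1$. In Steps 1–4 we assume the event of Lemma 6, together with

$$\|\epsilon\|\le4,\qquad D\le C_1K_*^{-\gamma}. \tag{3.7}$$

**Step 1: the gradient at the reconstruction correlates weakly with the edge.** Comparing $\tilde f$ with $f^\dagger$ in (1.1) gives $\alpha^{-1}\|\mathscr A_{\mathbf u}\tilde f-g_N^\delta\|\lesssim N^{C_0}$. By (3.1), the function $G$ of Lemma 6 therefore satisfies $|\langle\nabla R(\tilde f),G\rangle|\lesssim K_i^{-M}$.

By (2.6) and (3.7), $\|\tilde f\|_X\lesssim1$, and $K_j\|\tilde f\|_{j,p}^p\lesssim(K_j/K_*)^\gamma$ for $K_j\gtrsim K_*$. Applying Hölder's inequality to the function $F$ of Lemma 6, we obtain

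$$|\langle\nabla R(\tilde f),Q_if^{b'}\rangle|\lesssim K_i^{-\gamma}(K_*/K_i)^{1/2-\gamma/q} \tag{3.8}$$

for all $|b'|\le2b_0$ and $K_i\ge K_*$. The exponent $1/2-\gamma/q$ is positive.

**Step 2: the gradient at the target correlates strongly with the edge.** Let $K=K_{J+L}$, where the integer $L$ will be chosen later. The coefficients $f^b_\lambda$ are bounded, so (2.4) gives a constant $c_0>0$, independent of $L$, such that

$$\langle\nabla R(f^b),f^b-f^{b'}\rangle+\langle\nabla R(f^{b'}),f^{b'}-f^b\rangle=D_R(f^b,f^{b'})\ge2c_0K^{-\gamma}$$

for $b'=b+\mathbf e/K$.

Call $b$ *unfavourable* if $\langle\nabla R(f^b),f^b-f^{b'}\rangle\ge c_0K^{-\gamma}$ for one of the points $b'=b\pm\mathbf e/K$. At least one of $b$ and $b+\mathbf e/K$ is unfavourable. Hence the random position is unfavourable with probability at least $\frac12-o(1)$. We assume that it is, and fix the corresponding $b'$.

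Lemmas 1 and 2, applied also to the derivative in $x_1$, give

$$|\langle\nabla R(f^b),Q_i(f^b-f^{b'})\rangle|\lesssim K_i^{-\gamma}\min\{1,K_i/K\}.$$

For $i=0$ this follows from (F3). As $0<\gamma<1$, there is an $L_0$, independent of $L$, for which $H=\sum_{|i-J-L|\le L_0}Q_i(f^b-f^{b'})$ satisfies $\langle\nabla R(f^b),H\rangle\ge\frac{c_0}2K^{-\gamma}$.

By (3.8), we can now fix $L\ge L_0$, depending on $C_1$ but not on $N$, so that

$$\langle\nabla R(f^\dagger)-\nabla R(\tilde f),H\rangle\ge\tfrac{c_0}4K^{-\gamma}. \tag{3.9}$$

From here on $K\simeq K_*$.

**Step 3: the error along the edge.** Let $\mathcal E_{j\nu}$ be the sum of $E_P^M$ over the packets of $H$ that meet the window $(j,\nu)$. It vanishes unless $K_j\simeq K$. By Lemma 1 and (2.2),

$$\sum_\nu\mathcal E_{j\nu}\lesssim\big(1+K\operatorname{dist}(x,\partial S+a(t))\big)^{-3},\qquad\sum_\nu\int\mathcal E_{j\nu}\lesssim K^{-1}. \tag{3.10}$$

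Discarding the negligible part of $H$ in (3.9), we find a scale $j$ with $K_j\simeq K$ and

$$\sum_{\lambda\in\Lambda_j}\mu_\lambda|e_\lambda|^{p-1}\mathcal E_{j\nu}(y_\lambda)\gtrsim K^{-1}.$$

By (2.3) and (3.10), the weights $\mu_\lambda\mathcal E_{j\nu}(y_\lambda)$ have total mass $O(K^{-1})$. Jensen's inequality thus allows us to replace $|e_\lambda|^{p-1}$ by $|e_\lambda|$.

Since $\varphi_{j\nu}(D)e$ is band-limited, $|e_\lambda|$ is bounded by a rapidly decaying average of $|\varphi_{j\nu}(D)e|$ over the cells around $y_\lambda$. Using (2.3) once more, we obtain

$$\sum_\nu\int|\varphi_{j\nu}(D)e|\,\mathcal E_{j\nu}\,dy\gtrsim K^{-1}. \tag{3.11}$$

Hölder's inequality, (3.10) and (F1) give $\|e\|_{j,r}\gtrsim K^{-1/r}$ for $r=p$ and $r=2$. Hence $\varepsilon_j\gtrsim1$, which by (2.6) implies $D\gtrsim K_*^{-\gamma}$. Also $\|e\|_2^2\gtrsim K_*^{-1}$.

**Step 4: the spatial frequency band.** Consider the contribution of $\sum_{i\le j-L'}Q_ie$ to (3.11). This low-pass filter is a spatial convolution at scale $4^{L'}/K_j$. By (3.10), convolving $\mathcal E_{j\nu}$ with the modulus of its kernel gives a function bounded by $C4^{-L'}$, and increases the integral by at most a constant factor.

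Hölder's inequality and (F1) therefore bound the contribution by $C4^{-L'/p}\varepsilon_jK^{-1}$. By (2.6) and (3.7), $\varepsilon_j\lesssim1$, so this can be absorbed for a large fixed $L'$.

Consequently, (3.11) holds with $Q_ie$ in place of $e$, for some $K_i\simeq K$. The pointwise bound in (F2), together with (2.3) and (3.10), then yields

$$K^{-1}\lesssim\int|Q_ie|\sum_\nu\mathcal E_{j\nu}\,dy\lesssim\|Q_ie\|_p\,K^{-1/q}.$$

Thus $\operatorname{err}_i\gtrsim1$.

**Step 5: probabilities.** We have $\mathbb P(\|\epsilon\|>4)\le1/16$. For (ii), take $C_1=1$. If the second condition in (3.7) fails, there is nothing to prove, and otherwise Step 3 applies.

For (iii), use (i) and Markov's inequality to choose $C_1$ so that this condition fails with probability at most $1/16$. In both cases the conclusions hold with probability at least $\frac12-\frac18-o(1)$, which exceeds $\frac13$ for large $N$. ∎

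## 4 Discussion and conclusions

On the targets (2.1), and in the regime of Theorem 3, the cylindrical shearlet method of [1] converges at the exact Bregman rate $N^{-2\gamma/p}$. Without weights this is $N^{-(5/2-3/p)}$, for $6/5<p<2$. The rate $N^{-1}$ obtained under a source condition therefore does not extend to these targets.

Lowering $p$ does raise the resolution, from $N$ to $N^{2/p}$. Neither the weights nor the spatial directionality of the frame change its order, and neither does redrawing the angles at the rates considered. The further gain of classical shearlets comes from their length in time.

The lower bounds hold with positive probability over the position of the target, and we do not claim them for every position. The $L^2$ bound in (iii) is one-sided. Our results do not cover straight edges, $p=1$, larger values of $\tau$, or the semi-discrete, time-averaged detector of [1]. They also do not cover the non-negativity constraint. That constraint excludes the oscillating streaks of Lemma 6 wherever the background vanishes, so it may raise the resolution further.

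## Appendix A. Ancillary results

*Proof of Lemma 1.* Let $\mathsf h(\xi')=\max_{x\in S}x\cdot\xi'$, so that $x_\theta(t)=\nabla\mathsf h(\theta)+a(t)$. The divergence theorem and stationary phase [15, Section 7.7] give the classical representation

$$\widehat{h\chi_S}(\xi')=A(\xi')e^{-2\pi\mathrm i\,\mathsf h(\xi')}+\overline{A(-\xi')}\,e^{2\pi\mathrm i\,\mathsf h(-\xi')},\qquad|\xi'|\ge1, \tag{A.1}$$

where the derivatives of $A$ of order $n$ are $O(|\xi'|^{-3/2-n})$. Applying $K^{-1}\partial_{x_1}$ preserves these bounds on $|\xi'|\simeq K$.

Split the first term of (A.1) by smooth partitions of unity in angle and in time, both of step $K^{-1/2}$. On the piece $(\vartheta,t_0)$, substitute $\xi'=K\eta_1\vartheta+K^{1/2}\eta_2\vartheta^\perp$ and $t=t_0+K^{-1/2}t'$. The Jacobian in $\xi'$ cancels the size $K^{-3/2}$ of $A$.

The phase is $2\pi$ times $x^*\cdot\xi'$ minus the remainder

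$$\mathsf h(\xi')-\nabla\mathsf h(\vartheta)\cdot\xi'+\big(a(t)-a(t_0)-(t-t_0)a'(t_0)\big)\cdot\xi'.$$

By homogeneity and Taylor's formula, this remainder has bounded derivatives of all orders in $(\eta_1,\eta_2,t')$. Hence, in the variables $(K\vartheta\cdot x^*,K^{1/2}\vartheta^\perp\cdot x^*,t')$, the pieces form a bounded family of Schwartz functions.

Split each piece once more, according to unit intervals around the integers $l$ in the frequency dual to $t'$. The parts decay rapidly in $l$, so those with $|l|>K^{1/2}$ have a negligible sum. The others are the $f_P$, and (a) follows.

The directions in the spectrum of $f_P$ lie within $O(K^{-1/2})$ of an arc of length $O((1+|l|)K^{-1/2})$ through the direction of $(\vartheta,-a'(t_0)\cdot\vartheta)$. Also $|\xi|\simeq|\xi'|\simeq K$ there. This gives the number, the scales and the spatial directions of the windows in (b).

For such a window, the cell has diameter $O(K^{-1/2})$, and its long sides are orthogonal to $(\vartheta,-a'(t_0)\cdot\vartheta)$ up to an angle $O((1+|l|)K^{-1/2})$. So $1/E_P$ varies by $O(1+|l|)$ across a cell. Since $1/E_P\ge1+|l|$, this proves (2.3). The bound on $\varphi_{j\nu}(D)f_P$ follows from (F2) and (2.3).

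For (c), suppose that $E_P(x,t)\ge1/B$. Then $x-x_\vartheta(t)=x^*+O(B^2/K)$, where $x^*$ has normal component $O(B/K)$ and tangential component $O(BK^{-1/2})$. Thus $x$ lies within $O(B^2/K)$ of the edge. It also lies within $O(B^2/K)$ of every tangent whose normal is $O(K^{-1/2})$-close to $\vartheta$.

Finally, $\theta\mapsto\nabla\mathsf h(\theta)$ is bi-Lipschitz, so for fixed $(x,t)$ the inequality $E_P\ge1/B$ holds for $O(B^3)$ packets. Summing over dyadic $B$ completes the proof. ∎

**Lemma 7.** *Fix $t$.*

*(a) The line $x\cdot\theta=s$ meets the $\Delta$-neighbourhood of the edge in a set of length at most $C\Delta(1+\Delta)^{1/2}(\Delta+\operatorname{gap}_\theta(s,t))^{-1/2}$.*

*(b) Let $x$ lie in a fixed bounded set, and let $\sqrt\Delta\le\ell\lesssim1$. The directions $\theta$ with $|x\cdot\theta-s_\theta(t)|\lesssim\Delta$ and $\max\{|x-x_\theta(t)|,\sqrt\Delta\}\simeq\ell$ have measure $O(\Delta/\ell)$.*

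*Proof.* Both statements are immediate unless $\Delta$ is small.

(a) If the gap is at most $2\Delta$, the length is $O(\sqrt\Delta)$, by positive curvature. Otherwise the line either misses the neighbourhood, or crosses all the parallel curves in it at angles at least $c\sqrt{\operatorname{gap}_\theta}$. This gives the claim.

(b) Regard $g(\theta)=s_\theta(t)-x\cdot\theta$ as a function of the angle. Then $g^2+g'^2=|x-x_\theta(t)|^2$, and $g+g''$ is the radius of curvature. Cover the circle by boundedly many short arcs. On each arc that meets $\{|g|\lesssim\Delta\}$ we have $g''\simeq1$.

This set therefore has measure $O(\sqrt\Delta)$, which settles the case $\ell\simeq\sqrt\Delta$. For larger $\ell$, the directions in question satisfy $|g'|\gtrsim\ell$. As $g$ has at most two intervals of monotonicity on each such arc, their measure is $O(\Delta/\ell)$. ∎

## References

[1] T. A. Bubba, T. Heikkilä, D. Labate and L. Ratti. Regularization with optimal space-time priors. *SIAM J. Imaging Sci.*, 18(3):1563–1600, 2025.

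[2] T. A. Bubba, M. Burger, T. Helin and L. Ratti. Convex regularization in statistical inverse learning problems. *Inverse Probl. Imaging*, 17(6):1193–1225, 2023.

[3] T. A. Bubba and L. Ratti. Shearlet-based regularization in statistical inverse learning with an application to X-ray tomography. *Inverse Problems*, 38(5):054001, 2022.

[4] T. A. Bubba, T. Heikkilä, H. Help, S. Huotari, Y. Salmon and S. Siltanen. Sparse dynamic tomography: a shearlet-based approach for iodine perfusion in plant stems. *Inverse Problems*, 36(9):094002, 2020.

[5] G. R. Easley, K. Guo, D. Labate and B. R. Pahari. Optimally sparse representations of cartoon-like cylindrical data. *J. Geom. Anal.*, 31(9):8926–8946, 2021.

[6] K. Guo and D. Labate. Optimally sparse representations of 3D data with $C^2$ surface singularities using Parseval frames of shearlets. *SIAM J. Math. Anal.*, 44(2):851–886, 2012.

[7] G. S. Alberti, A. Felisi, M. Santacesaria and S. I. Trapasso. Compressed sensing for inverse problems and the sample complexity of the sparse Radon transform. arXiv:2302.03577.

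[8] G. S. Alberti, A. Felisi and I. Güleken. On the sample complexity of Fourier compressed sensing: wavelets versus shearlets. arXiv:2607.20020, 2026.

[9] A. Rastogi, T. A. Bubba, T. Helin and L. Ratti. Statistical inverse learning and $\ell^1$-regularization. arXiv:2607.07468, 2026.

[10] G. Kutyniok and W.-Q Lim. Optimal compressive imaging of Fourier data. *SIAM J. Imaging Sci.*, 11(1):507–546, 2018.

[11] F. Natterer. *The Mathematics of Computerized Tomography*. SIAM, 2001.

[12] B. F. Logan. The uncertainty principle in reconstructing functions from projections. *Duke Math. J.*, 42(4):661–706, 1975.

[13] A. Seeger, C. D. Sogge and E. M. Stein. Regularity properties of Fourier integral operators. *Ann. of Math.*, 134(2):231–251, 1991.

[14] H. P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.*, 8:273–303, 1970.

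[15] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*, 2nd edition. Springer, 1990.

[16] M. Plancherel and G. Pólya. Fonctions entières et intégrales de Fourier multiples (seconde partie). *Comment. Math. Helv.*, 10:110–163, 1937.
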